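# Bounding Confounding by a Single Tangent Line

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment X and an outcome Y share a hidden cause U, observing X and setting X lead to different distributions of Y. Geiger, Janzing and Schölkopf showed that the Kullback-Leibler divergence between the two is at most the causal strength of the weaker arrow leaving U. We prove their theorem by cancelling factors in a product of densities and applying $\log t\le t-1$ once. The proof uses no chain rule, no log sum or data processing inequality, and not even the non-negativity of divergences. It covers arbitrary ranges, vanishing densities and infinite divergences. It also gives the pointwise bound, which originally had a separate proof, and corrects the equality condition stated for that bound.

## 1 INTRODUCTION

Weak confounding should mean that observations are a good guide to interventions. [Geiger et al., 2014] make this precise in several ways. We regard their Theorem 3 as the main one, since it controls the entire interventional distribution and underlies their bounds on the average causal effect. Here we give a more elementary proof of it.

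### 1.1 THE FORMAL FRAMEWORK

We work with causal models in the sense of [Pearl, 2000], on the DAG with arrows $U\to X$, $U\to Y$ and $X\to Y$. The theorem states that

$$
\mathrm D[p(Y|X)\,\|\,p(Y|\mathrm{do}\,X)]\;\le\;\min\{\mathfrak C_{U\to X},\mathfrak C_{U\to Y}\}\;\le\;\mathrm I(X:U). \tag{1}
$$

Here $\mathrm D$ is Kullback-Leibler divergence, $\mathrm I$ is mutual information, and $\mathfrak C$ is the causal strength of [Janzing et al., 2013]. Section 2 contains the definitions.

### 1.2 RELATED WORK

**Chain rule** (see [Geiger et al., 2014, Theorem 3]): The original proof is the simplest earlier one we know. For each arrow leaving U, it deletes the arrow and identifies the resulting conditional of Y given X with $p(Y|\mathrm{do}\,X)$. The chain rule then leads from this conditional to the pair $(X,Y)$ and on to the triple $(U,X,Y)$, and the remainder is discarded by Gibbs' inequality. The argument is brief, but it imports the inequality that does the work.

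**Log sum inequality** (see [Geiger et al., 2014, Theorem 4]): A second argument bounds the divergence for each value of X. After averaging it gives the bound by $\mathfrak C_{U\to X}$, which is half of (1).

**Decomposition of causal strength** (see [Janzing et al., 2013, Theorem 4]): Applied to $U\to Y$, this result writes $\mathfrak C_{U\to Y}$ as $\mathrm I(U:Y|X)$ plus the left side of (1). It therefore gives the other half.

**Ratios with mean at most one** (see e.g. [Gallager, 1968]): Deriving information inequalities from $\log t\le t-1$ is a classical technique, and it is the one we use. Our estimate $\mathbb E_x[R/S]\le1$ below has the form of the integral fluctuation theorem for mismatch cost in [Kolchinsky and Wolpert, 2021]. We claim no novelty for these tools. Our contribution is to apply them directly to (1).

**Other bounds on confounding:** The left side of (1) appears as a directed information in [Raginsky, 2011]. [Jiang et al., 2023] bound causal effects through the entropy of U, and [Jung and Kang, 2026] bound $f$-divergences through the propensity score. Those bounds involve other quantities than the strengths of the two confounding arrows.

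### 1.3 OUR APPROACH

Each term in (1) is the mean logarithm of a ratio of densities. To compare two terms, we divide one ratio by the other and use the pattern

$$
\mathbb E\!\left[\frac{\text{first ratio}}{\text{second ratio}}\right]\le1
\quad\Longrightarrow\quad
\mathbb E\log[\text{first ratio}]\le\mathbb E\log[\text{second ratio}].
$$

The premise contains no logarithm, and it can be checked by cancelling factors. Section 2 fixes notation, Section 3 contains the proofs, and Section 4 treats equality. None of the proofs relies on a result of the papers cited above.

## 2 PREREQUISITES

This section only defines the terms in (1). Logarithms are natural, since a change of base rescales all terms alike.

### 2.1 CAUSAL MODEL, do-OPERATOR AND CAUSAL STRENGTH

Let $X=f_X(U,N_X)$ and $Y=f_Y(X,U,N_Y)$, with $U,N_X,N_Y$ independent. As in [Geiger et al., 2014], the mechanisms have densities $p(u)$, $p(x|u)$ and $p(y|x,u)$, which we take to be finite and jointly measurable. Their product is the joint density. The reference measures $\mathrm du,\mathrm dx,\mathrm dy$ may be Lebesgue measure, counting measure, or any other $\sigma$-finite measures.

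Setting X to $x$ turns Y into $f_Y(x,U,N_Y)$, which has density

$$
p(y|\mathrm{do}\,x)=\int p(u)\,p(y|x,u)\,\mathrm du. \tag{2}
$$

The left side of (1) is defined as the average of $\mathrm D[p(Y|x)\|p(Y|\mathrm{do}\,x)]$ with respect to $p(x)$.

An arrow is deleted by supplying its head with an independent copy of its tail. This gives

$$
p_{U\to X}(u,x,y)=p(u)\,p(x)\,p(y|x,u),\qquad
p_{U\to Y}(u,x,y)=p(u)\,p(x|u)\,p(y|\mathrm{do}\,x).
$$

The *causal strengths* are $\mathfrak C_{U\to X}:=\mathrm D[p\|p_{U\to X}]$ and $\mathfrak C_{U\to Y}:=\mathrm D[p\|p_{U\to Y}]$.

### 2.2 DENSITIES AND THEIR RATIOS

We consider values $x$ with $0<p(x)<\infty$, which carry all the probability. Let $\mathbb E_x$ denote expectation under $p(u,y|x)=p(u|x)\,p(y|x,u)$, and put

$$
R:=\frac{p(y|x)}{p(y|\mathrm{do}\,x)},\qquad
S:=\frac{p(u|x)}{p(u)},\qquad
T:=\frac{p(y|x,u)}{p(y|\mathrm{do}\,x)}.
$$

Since $S=p/p_{U\to X}$ and $T=p/p_{U\to Y}$, the definitions read

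$$
\begin{aligned}
\mathrm D[p(Y|X)\|p(Y|\mathrm{do}\,X)]&=\mathbb E\log R,\\
\mathfrak C_{U\to X}=\mathrm I(X:U)&=\mathbb E\log S,\\
\mathfrak C_{U\to Y}&=\mathbb E\log T.
\end{aligned}\tag{3}
$$

These expressions make sense for the usual reasons. Given $x$, all densities in $R,S,T$ are almost surely positive and finite. In particular, if $p(y|\mathrm{do}\,x)=0$, then (2) forces $p(u,y|x)=0$ for almost all $u$. For each of the three ratios $Z$, the negative part of $\log Z$ is at most $1/Z$, and $\mathbb E_x[1/Z]\le1$ because the denominator of $Z$ is a density. So the means exist in $(-\infty,\infty]$, and $\mathbb E\log Z=\int p(x)\,\mathbb E_x\log Z\,\mathrm dx$.

## 3 BOUNDING THE GAP BETWEEN OBSERVED DEPENDENCE AND CAUSAL EFFECT

Section 3.1 proves the main theorem. Section 3.2 obtains Theorems 1 and 2 of [Geiger et al., 2014] from the same pattern.

### 3.1 BOUNDING THE KULLBACK-LEIBLER DIVERGENCE

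We compare the following objects:
- observed dependence: $p(Y|x)$,
- back-door dependence: $\mathfrak C_{U\to X}$ and $\mathfrak C_{U\to Y}$,
- causal effect: $p(Y|\mathrm{do}\,x)$.

**Theorem 1.** *The inequalities (1) hold. Moreover, for every $x$,*

$$
\mathbb E_x\log R\;\le\;\min\{\mathbb E_x\log S,\ \mathbb E_x\log T\}. \tag{4}
$$

*Proof.* Let $Z$ be $S$ or $T$. On the almost sure set where all the densities are positive and finite, cancelling gives

$$
p(u|x)\,p(y|x,u)\,\frac RZ\;=\;p(y|x)\times
\begin{cases}
p(u)\,p(y|x,u)\,/\,p(y|\mathrm{do}\,x)&\text{if }Z=S,\\[2pt]
p(u|x)&\text{if }Z=T.
\end{cases}\tag{5}
$$

In both cases the last factor is a probability density in $u$, in the first case by (2). Integrating over $u$ and then over $y$ yields $\mathbb E_x[R/Z]\le1$. By $\log t\le t-1$,

$$
\log R\;\le\;\log Z+\Big(\frac RZ-1\Big). \tag{6}
$$

The bracket is integrable with mean at most zero, so applying $\mathbb E_x$ gives (4). Averaging over $x$ gives (1), in view of (3). □

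Written out, the case $Z=S$ of (4) is

$$
\mathrm D[p(Y|x)\|p(Y|\mathrm{do}\,x)]\le\mathrm D[p(U|x)\|p(U)], \tag{7}
$$

which is the inequality in [Geiger et al., 2014, Theorem 4]. Their Corollary 1 follows by symmetry.

**Corollary 1.** *With the left side again averaged over $p(x)$,*

$$
\mathrm D[p(Y|\mathrm{do}\,X)\|p(Y|X)]\le\mathrm D[p(U)p(X)\|p(U,X)].
$$

*Proof.* The proof of (7) used two facts only. The densities $p(y|x)$ and $p(y|\mathrm{do}\,x)$ are mixtures of $p(y|x,u)$ with weights $p(u|x)$ and $p(u)$, and the second weight is almost surely positive under the first. If $\mathrm D[p(U)\|p(U|x)]<\infty$, we may therefore exchange the weights and obtain
$$\mathrm D[p(Y|\mathrm{do}\,x)\|p(Y|x)]\le\mathrm D[p(U)\|p(U|x)].$$
Otherwise this inequality is trivial. Now average over $x$. □

#### 3.1.1 Difference to the original proof

The two proofs rest on the same underlying fact. Indeed, the last factors in (5) are the conditionals of U given $(X,Y)$ under $p_{U\to X}$ and $p_{U\to Y}$. The original proof reaches them by decomposing divergences with the chain rule, and then needs Gibbs' inequality for the remainder. Our entire argument is one normalization followed by the tangent bound (6), which is what a proof of Gibbs' inequality alone requires. The decompositions disappear, and so does the separate log sum argument for (7).

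### 3.2 ESTIMATING CAUSAL STRENGTH AND INFORMATION FLOW

Here the objects are:
- observed dependence: $\mathrm I(X:Y)$,
- back-door dependence: $\mathrm I(X:U)=\mathfrak C_{U\to X}$,
- causal effect: $\mathfrak C_{X\to Y}$, or the information flow $\mathrm I(X\to Y|\mathrm{do}\,U)$ of [Ay and Polani, 2008].

As in the original statements, let all ranges be finite. On our DAG, both measures of causal effect have by definition the form $\mathbb E\log[p(Y|X,U)/k(Y|U)]$. For the causal strength, $k(y|u)=\sum_{x'}p(x')\,p(y|x',u)$. For the information flow, $k(y|u)=\sum_{x'}p(x'|u)\,p(y|x',u)$.

**Theorem 2.** *Both $\mathfrak C_{X\to Y}$ and $\mathrm I(X\to Y|\mathrm{do}\,U)$ are at least $\mathrm I(X:Y)-\mathrm I(X:U)$.*

*Proof.* Take either $k$, and put $R':=p(y|x)/p(y)$ and $Z':=S\,p(y|x,u)/k(y|u)$. Wherever $p(u,x,y)>0$, all factors are positive and

$$
p(u,x,y)\,\frac{R'}{Z'}=p(u)\,k(y|u)\,p(x|y).
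$$

Summing over $x$, then $y$, then $u$ gives $\mathbb E[R'/Z']\le1$. Inequality (6), applied to $R'$ and $Z'$, now yields

$$
\mathrm I(X:Y)=\mathbb E\log R'\le\mathbb E\log Z'=\mathrm I(X:U)+\mathbb E\log\frac{p(Y|X,U)}{k(Y|U)}.\qquad\square
$$

## 4 SCENARIOS WITH TIGHT BOUNDS

### 4.1 THE FORMAL CONDITION

The logarithm meets its tangent at one point only, and this determines when the pointwise bounds are attained.

**Proposition 1.** *Let $Z$ be $S$ or $T$, and suppose $\mathbb E_x\log R<\infty$. Then $\mathbb E_x\log R=\mathbb E_x\log Z$ if and only if $R=Z$ almost surely given $X=x$.*

*Proof.* If the means agree, both logarithms are integrable. The non-negative variable $R/Z-1-\log(R/Z)$ then has mean at most zero, so it vanishes almost surely. This forces $R=Z$. The converse is immediate. □

### 4.2 A TOY EXAMPLE

[Geiger et al., 2014, Theorem 4] assert that (7) is an equality only when $p(U|x)=p(U)$. This needs a further hypothesis. Let U be a fair bit, let X be U flipped independently with probability $1/4$, and let $Y=U$. Then $p(Y|x)=p(U|x)$ and $p(Y|\mathrm{do}\,x)=p(U)$. So (7) is an equality, although $p(U|x)\ne p(U)$.

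The assertion is correct if the divergences are finite and $p(y|x,u)>0$ for all $u,y$. For fixed $x$, the ratio $R$ depends only on $y$ and $S$ only on $u$. Under this positivity, $R=S$ forces both to equal a constant $c$, with $p(y|x)=c\,p(y|\mathrm{do}\,x)$ for almost all $y$. Integrating gives $c=1$. Thus $p(u|x)=p(u)$ on a set of full $p(U|x)$-probability, and the two distributions coincide.

## 5 CONCLUSIONS

The bound (1) reduces to the observation that both expressions in (5) are probability densities. The original proof was already short, so the gain lies in the tools and intermediate steps that are no longer needed. One cancellation and one tangent line cover both confounding arrows, pointwise and on average. The results of [Geiger et al., 2014] on Fisher information and on the effect of treatment on the treated are independent of (1), and we have not revisited them.
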